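# How to Pack Your Items Before You Know the Price: Approximation Schemes for Possibly Negative Submodular Functions of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of submodular functions that are non-monotone and may take negative values. We assume that the value of the empty set is non-negative, and that the objective is a quasi-concave or itemwise concave function of $d$ given linear forms. For every fixed $d$ we obtain a PTAS under a matroid or a matching constraint, and a randomized PTAS under the intersection of two matroids. More generally, a class of downward-closed constraints admits a PTAS for these objectives for every fixed $d$ if and only if it admits one for linear objectives under every fixed number of budgets. For the knapsack problem with a convex cost and a matroid constraint, this improves the best ratio we know of from 4 to $1+\epsilon$.

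The algorithm consults the objective only in its last step. It first builds a list of $n^{O(d/\epsilon)}$ feasible sets, where $n$ is the number of items, and this one list contains a $(1-\epsilon)$-approximate solution for every such objective of the given linear forms. For $d\ge2$ and $\epsilon\le1/2$, the exponent of the list size is optimal up to a constant factor.

## 1 Introduction

In the knapsack problem with convex costs, capacity has to be paid for. Items have profits $p_j$ and weights $w_j$, and one looks for a set $S$ of maximum *net value* $p(S)-c(w(S))$, where $c$ is convex. Antoniadis, Huang, Ott and Verschae [1] gave an FPTAS for this problem and pointed to two further questions. The first is whether the 4-approximation of Barman et al. [3] under a matroid constraint can be improved. The second is broader. The net value is a non-monotone, possibly negative submodular function, and little is understood about when such functions can be approximately maximized.

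In general they cannot, since they express the maximum independent set problem. We show that they can whenever they depend concavely on a bounded number of known linear quantities.

Let $U$ be a set of $n$ items. Each item has a *load vector* $a_j\in\mathbb Q^d$, whose entries may have any sign. We write $a(S)=\sum_{j\in S}a_j$ for $S\subseteq U$, and $a(x)=\sum_j x_ja_j$ for $x\in\mathbb R^U$.

**Definition 1.** *A function $\pi:2^U\to\mathbb R$ is an* objective of rank $d$ *(for the given load vectors) if it is submodular, $\pi(\emptyset)\ge0$, and $\pi(S)=g(a(S))$ for all $S$. Here $g$ is a real function on $\{a(x):x\in[0,1]^U\}$ with at least one of the following properties:*

- *(a) $g$ is quasi-concave, i.e., its superlevel sets are convex;*
- *(b) $g$ is itemwise concave, i.e., $x\mapsto g(a(x))$ is concave in each single variable $x_j$.*

Every concave $g$ has both properties. Property (b) also holds if $x\mapsto g(a(x))$ is DR-submodular. No monotonicity, smoothness or growth condition is imposed on $g$. The net value of [1] has rank 2, with $a_j=(p_j,w_j)$. At the other extreme, every submodular function with $\pi(\emptyset)\ge0$ has rank $n$: take unit vectors and the multilinear extension.

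Our goal is to maximize $\pi$ over a downward-closed family $\mathcal F\subseteq2^U$. The load vectors are part of the input and $\pi$ is given by an oracle. We never need access to $g$.

**Our Results.** In the *$k$-budgeted problem* for $\mathcal F$, one maximizes a non-negative linear profit over $\mathcal F$, subject to $k$ ordinary knapsack constraints.

- In Section 3 we compute, without looking at $\pi$, a list of $n^{O(d/\epsilon)}$ sets in $\mathcal F$. It contains a $(1-\epsilon)$-approximate solution for every objective of rank $d$ on the given load vectors. Each set comes from one call to an approximation scheme for the $2d$-budgeted problem.
- In Section 4 we deduce, for fixed $d$, a PTAS for matroids and for matchings, and a randomized PTAS for the intersection of two matroids. Without constraints the running time is $n^{O(d/\epsilon)}$ times a polynomial in the input size, as for the ordinary $d$-dimensional knapsack problem. We also prove the converse reduction.
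- In Section 5 we show that lists of size $n^{\Omega(d/\epsilon)}$ are necessary for $d\ge2$ and $\epsilon\le1/2$.

The case $d=2$ answers the matroid question of [1]. An FPTAS is impossible there if the matroid is given by an oracle, because none exists for the 1-budgeted problem [10]. Appendix A shows that the PTAS is lost if we drop submodularity, concavity or the condition $\pi(\emptyset)\ge0$ (unless P = NP), or if the load vectors are hidden.

**Applications.** Suppose a data center uses a fixed number of resources and pays a convex, supermodular cost for its total consumption. Then choosing the most profitable set of jobs admits a PTAS, also under a matroid constraint. If the costs are separable, the number of resources may be arbitrary, as long as the non-negative consumption matrix has fixed rank. Further examples are quadratic costs given by a non-negative matrix of fixed rank, and log-determinants in fixed dimension minus a linear cost, which model sensor selection. Corollary 1 states these cases precisely.

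Because the list does not depend on the objective, the data center can prepare it in advance. When the tariff becomes known, it only has to evaluate the sets on the list.

**Related Work.** Barman et al. [3] and Gupta, Mehta and Molinaro [15] study profit minus a convex cost of $d$ resources, mainly online. Offline, [15] gives $O(d)$-approximations for supermodular costs without constraints and for separable costs under a matroid. For non-separable costs under a matroid, their reduction loses a further factor of order $d$. These results also apply to large $d$, whereas ours are meant for fixed $d$.

For non-negative submodular functions without constraints, the optimal ratio in the oracle model is $1/2$ [4, 13]. For a monotone submodular function minus a linear cost, the known guarantees approximate the two terms with different factors [16, 20], and so give no ratio for the difference. Chen and Kuhnle [6] give guarantees for possibly negative functions in terms of a curvature parameter. Iyer and Bilmes [17] exploit low rank for sums of monotone concave functions of linear forms.

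Papadimitriou and Yannakakis [19] introduced approximate Pareto sets of polynomial size, and Mittal and Schulz [18] used them to optimize functions of a fixed number of linear forms. This approach needs a small relative error in the forms to cause only a small relative error in the objective. A net value does not have this property.

Budgeted problems have approximation schemes for matroids [14], and for matchings and matroid intersection [5]. Elbassioni and Nguyen [12] give a PTAS for linear objectives under quadratic packing constraints of fixed completely positive rank.

**Challenges and Techniques.** As observed in [1], profit and cost may nearly cancel, so that rounding either of them destroys the net value. The FPTAS of [1] avoids this by storing the lightest set for each net value. With several resources there is no lightest set, and a general matroid does not fit into such a table.

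We use a geometric argument instead. By submodularity, the optimal value can be split into non-negative shares of the items in an optimal set. Every subset that keeps most of the shares is nearly optimal. By concavity, so is every set whose load lies in the convex hull $C$ of the loads of these subsets. It therefore suffices to find a feasible set with load in $C$.

The difficulty is that $C$ is unknown and may be exponentially thin. Moreover, the optimal load may be a vertex of $C$, so being close to it does not help. Our main step (Lemma 2) finds another feasible set whose load lies well inside $C$, when distances are measured by the loads of all but $O(d/\epsilon)$ items of the optimum. After guessing those few items and a suitable coordinate system, constant precision suffices to hit $C$.

Several ingredients are standard. The shares are Edmonds' greedy vector [11]. Guessing valuable items, rounding a vertex of a polytope and discarding items to create slack are common for budgeted problems; see [14]. Bases of maximum volume go back to Auerbach, and are used as barycentric spanners [2] and as well-conditioned bases [7]. What we believe to be new is the construction of the interior solution and the covering property that follows from it (Lemma 1).

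## 2 Preliminaries and Notations

Throughout, $\mathcal F$ is non-empty and downward closed, and $\epsilon\in(0,1)$ is rational. We assume $n\ge2$ and $1\le d\le n$; redundant coordinates of the load vectors can be deleted. For a vector $q$ indexed by items, $q(S)=\sum_{j\in S}q_j$. The incidence vector of $S$ is $\mathbf 1_S$, and vectors indexed by a subset of $U$ are extended by zeros. Solving a budgeted problem with *accuracy* $\epsilon'$ means finding a set of $\mathcal F$ that respects all budgets and has at least $1-\epsilon'$ times the optimal profit.

For $R\subseteq U$ we define the symmetric convex set

$$Z_R:=\Big\{\sum_{j\in R}\xi_ja_j \;:\; -1\le\xi_j\le1\Big\},\qquad Z_\emptyset:=\{0\}.$$

We need three well-known facts. In the proof of our main theorem, submodularity enters only through the first.

**Proposition 1.** *Let $\pi$ be submodular, and let $O$ maximize $\pi$ over $\mathcal F$. There is $q\in\mathbb R^O_{\ge0}$ such that $\pi(T)\ge\pi(\emptyset)+q(T)$ for all $T\subseteq O$, with equality for $T=O$.*

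*Proof.* Number the items of $O$ as $1,\dots,m$, and let $q_j:=\pi(\{1,\dots,j\})-\pi(\{1,\dots,j-1\})$. Submodularity and optimality give $q_j\ge\pi(O)-\pi(O\setminus\{j\})\ge0$. If we insert the items of $T$ in increasing order, item $j$ adds at least $q_j$. It adds exactly $q_j$ if $T=O$. □

**Proposition 2.** *Let $M$ be a matrix with $m$ rows and columns indexed by $V$. Every $x\in[0,1]^V$ is a convex combination of vectors $x'\in[0,1]^V$ that satisfy $Mx'=Mx$ and have at most $m$ fractional entries.*

*Proof.* Take the vertices of the polytope $\{x'\in[0,1]^V: Mx'=Mx\}$. □

**Proposition 3.** *Every compact set $Y\subseteq\mathbb R^d$ contains a basis of its span in which all points of $Y$ have coordinates in $[-1,1]$.*

*Proof.* Choose a basis in $Y$ that spans a parallelepiped of maximum volume, and apply Cramer's rule. □

## 3 One List for All Objectives of Rank $d$

In this section we reduce our problem to the budgeted problem. We use the parameters

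$$K:=\Big\lceil\frac{6d}{\epsilon}\Big\rceil,\qquad \gamma:=\frac{\epsilon}{6d},\qquad \delta:=\frac{\gamma}{4d^2},\qquad \epsilon':=\frac{\delta}{5d}=\frac{\epsilon}{120d^4}.$$

The algorithm guesses a small set $P$ and a coordinate system. It splits each coordinate into its positive and negative part and guesses a budget for each part. It then asks for a feasible set that contains $P$ and nearly exhausts all budgets. The details are in Figure 1.

> **Algorithm:**
>
> Initialize $\mathcal L:=\{\emptyset\}$. Enumerate all combinations of
>
> - a set $P\subseteq U$ with $|P|\le K+d$,
> - linearly independent vectors $v_1,\dots,v_r$, where $0\le r\le d$, each of the form $t\,a_j$ with $j\in U$ and $t\in\{1,\dots,n\}$,
> - budgets $B_1^+,B_1^-,\dots,B_r^+,B_r^-\in[0,3d+\delta]$ that are integer multiples of $\delta$.
>
> For each combination, do:
>
> 1. Let $N$ be the set of items $j\notin P$ with $a_j\in\operatorname{span}(v_1,\dots,v_r)$. For $j\in N$, write $a_j=\sum_ib_{ji}v_i$.
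> 2. Define weights $w_i^+(j):=\max\{b_{ji},0\}$ and $w_i^-(j):=\max\{-b_{ji},0\}$ for $j\in N$. All other items have weight 0.
> 3. Define profits $u_j:=\sum_i|b_{ji}|$ for $j\in N$, and $u_j:=4d\delta$ for $j\in P$. All other items have profit 0.
> 4. Solve $\max\{u(S):S\in\mathcal F,\ w_i^\pm(S)\le B_i^\pm\text{ for all }i\}$ with accuracy $\epsilon'$.
> 5. Delete the items outside $P\cup N$ from the solution, and add the resulting set to $\mathcal L$.
>
> Output $\mathcal L$.

**Fig. 1.** Construction of the list. The objective is not used.

**Theorem 1.** *The algorithm in Figure 1 solves $n^{O(d/\epsilon)}$ budgeted problems, each with at most $2d$ budgets and accuracy $\epsilon/(120d^4)$. It returns a list $\mathcal L\subseteq\mathcal F$ of size $n^{O(d/\epsilon)}$ such that every objective $\pi$ of rank $d$ on the given load vectors satisfies*

$$\max_{S\in\mathcal L}\pi(S)\ \ge\ (1-\epsilon)\max_{S\in\mathcal F}\pi(S).$$

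The theorem rests on a covering property of the list that makes no reference to an objective.

**Definition 2.** *For $O\subseteq U$ and $q\in\mathbb R_{\ge0}^O$, let*

$$C(O,q):=\operatorname{conv}\{a(T):T\subseteq O,\ q(T)\ge(1-\epsilon)q(O)\}.$$

**Lemma 1.** *For every $O\in\mathcal F$ and every $q\in\mathbb R^O_{\ge0}$, there is $S\in\mathcal L$ with $a(S)\in C(O,q)$.*

Note that $S$ need not be a subset of $O$. We first derive the theorem from this lemma.

*Proof (Theorem 1).* The number of combinations is at most

$$(n+1)^{K+d}\,(n^2+1)^d\,(72d^4/\epsilon+2)^{2d}.$$

This is $n^{O(d/\epsilon)}$, since $d\le n$ and $1/\epsilon\le n^{1/\epsilon}$. Each budgeted instance is obtained in polynomial time by Gaussian elimination. All listed sets are feasible because $\mathcal F$ is downward closed.

Let $\pi$ have rank $d$, let $O$ be optimal for $\pi$, and take $q$ from Proposition 1. By Lemma 1 there is $S\in\mathcal L$ with $a(S)=\sum_T\mu_Ta(T)$, a convex combination over sets $T\subseteq O$ with $q(T)\ge(1-\epsilon)q(O)$. Since $\pi(\emptyset)\ge0$,

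$$\pi(\emptyset)+(1-\epsilon)q(O)\ \ge\ (1-\epsilon)\pi(O).\tag{1}$$

*Case 1: $g$ is quasi-concave.* Each of the sets $T$ has $g(a(T))\ge(1-\epsilon)\pi(O)$, by Proposition 1 and (1). The same bound then holds for $g(a(S))=\pi(S)$.

*Case 2: $g$ is itemwise concave.* Let $y:=\sum_T\mu_T\mathbf 1_T$. Then $a(y)=a(S)$ and $q\cdot y\ge(1-\epsilon)q(O)$. Let $X\subseteq O$ contain each item $j$ independently with probability $y_j$. Applying concavity to one variable at a time gives

$$\pi(S)=g(a(y))\ \ge\ \mathbb E[\pi(X)]\ \ge\ \pi(\emptyset)+q\cdot y.$$

By (1), this is at least $(1-\epsilon)\pi(O)$. □

It remains to prove Lemma 1, which we do in three steps. Lemma 2 finds a subset of $O$ whose load has room around it inside $C(O,q)$. Lemma 3 shows that this room has constant size in one of the enumerated coordinate systems. Finally, we show that the budgeted problem is solved precisely enough to land in it.

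**Lemma 2.** *For every $O\subseteq U$ and $q\in\mathbb R_{\ge0}^O$, there are sets $T,R\subseteq O$ with $|O\setminus R|\le K+d$ and*

$$a(T)+\gamma Z_R\ \subseteq\ C(O,q).$$

*Proof.* Put $Q:=q(O)$ and $\eta:=\epsilon/6$, so that $\gamma=\eta/d$. The plan is to find a set $T$ that has exactly the same load as a fractional vector $y$, where $y$ is bounded away from 0 and 1 on all of $R$.

We split $O$ into three parts. Let $L$ consist of the $\min\{K,|O|\}$ items of $O$ with the largest shares. Then

$$q_j\le Q/K\qquad\text{for all }j\in O\setminus L.\tag{2}$$

By Proposition 3 there is $D\subseteq O\setminus L$ with $|D|\le d$ such that each $a_j$ with $j\in O\setminus L$ is a combination of the loads in $D$ with coefficients in $[-1,1]$. Let $R:=O\setminus(L\cup D)$. Then $|O\setminus R|\le K+d$.

Next we thin out $R$. Apply Proposition 2 to $(1-\eta)\mathbf 1_R$ and the matrix with columns $a_j$, $j\in R$. By averaging, one of the resulting vectors $x\in[0,1]^R$ has $q\cdot x\ge(1-\eta)q(R)$. It also satisfies $a(x)=(1-\eta)a(R)$ and has at most $d$ fractional entries. Let $R':=\{j\in R:x_j=1\}$. By (2),

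$$q(R')\ \ge\ (1-\eta)q(R)-dQ/K.\tag{3}$$

The rounding error $a(x)-a(R')$ is a combination of at most $d$ loads from $R$, with coefficients in $[0,1]$. By the choice of $D$, we can therefore write

$$(1-\eta)a(R)-a(R')=\sum_{j\in D}\lambda_ja_j,\qquad|\lambda_j|\le d.\tag{4}$$

The signs of the $\lambda_j$ determine which items of $D$ we keep. Define

$$T:=L\cup R'\cup\{j\in D:\lambda_j>0\},\qquad 
\kappa_j:=\begin{cases}0&j\in L,\\-\lambda_j&j\in D,\\-\eta&j\in R',\\1-\eta&j\in R\setminus R'.\end{cases}$$

Equation (4) says that $a(\kappa)=0$. Hence $y:=\mathbf 1_T+\kappa/d$ satisfies $a(y)=a(T)$. Its entries are as follows.

- For $j\in L$ we have $y_j=1$.
- For $j\in D$ we have $y_j=1-\lambda_j/d$ if $\lambda_j>0$, and $y_j=|\lambda_j|/d$ otherwise. Both values lie in $[0,1]$.
- For $j\in R'$ we have $y_j=1-\gamma$, and for $j\in R\setminus R'$ we have $y_j=1/d-\gamma$. Both values lie in $[\gamma,1-\gamma]$, as $2\gamma\le1/d\le1$.

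Now take any point of $a(T)+\gamma Z_R$. It equals $a(y')$ for some $y'=y+\gamma\xi$ with $\xi\in[-1,1]^R$. By the list above, $y'\in[0,1]^O$. Moreover, $y'$ is 1 on $L$ and at least $1-2\gamma\ge1-2\eta$ on $R'$. Using (3), and $q(D)\le dQ/K$ from (2), we get

$$\begin{aligned}q\cdot y'&\ge q(L)+q(R')-2\eta Q\\&\ge q(L)+q(R)-3\eta Q-dQ/K\\&\ge(1-3\eta-2d/K)\,Q.\end{aligned}$$

Finally we decompose $y'$ into sets. Apply Proposition 2 to the entries in $O\setminus L$ and the single row $q$. This writes $y'$ as a convex combination of vectors that have the same $q$-value as $y'$ and at most one fractional entry, which lies outside $L$. Each of them is a convex combination of its two roundings, and by (2) rounding loses at most $Q/K$. So $y'$ is a convex combination of incidence vectors of sets $T'\subseteq O$ with

$$q(T')\ \ge\ \Big(1-3\eta-\frac{2d+1}{K}\Big)Q\ \ge\ (1-\epsilon)Q.$$

Hence $a(y')\in C(O,q)$. □

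There are exponentially many possibilities for $R$. The next lemma shows that polynomially many coordinate systems serve all of them.

**Lemma 3.** *For every $R\subseteq U$, the span of $\{a_j:j\in R\}$ has a basis $v_1,\dots,v_r$ with the following properties.*

1. *Each $v_i$ lies in $Z_R$ and has the form $t\,a_j$ with $j\in R$ and $t\in\{1,\dots,n\}$.*
2. *Writing $a_j=\sum_ib_{ji}v_i$, we have $\sum_{j\in R}|b_{ji}|\le3d$ for every $i$.*

*Proof.* We may ignore items with $a_j=0$ and assume $r\ge1$. Let $\|\cdot\|$ be the norm on the span whose unit ball is $Z_R$. Then $0<\|a_j\|\le1$ for $j\in R$. We claim that

$$\sum_{j\in R}\|a_j\|\le r.\tag{5}$$

Apply Proposition 3 to $Z_R$ to get a basis $z_1,\dots,z_r\in Z_R$, and write $a_j=\sum_i\beta_{ji}z_i$. For each $i$, the point $\sum_{j\in R}\operatorname{sign}(\beta_{ji})a_j$ belongs to $Z_R$. Its $i$-th coordinate is $\sum_{j\in R}|\beta_{ji}|$, so this sum is at most 1. Since $\|a_j\|\le\sum_i|\beta_{ji}|$, we obtain (5).

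Let $t_j:=\min\{n,\lfloor1/\|a_j\|\rfloor\}$. Then $t_j\in\{1,\dots,n\}$ and $t_ja_j\in Z_R$. Also $1/t_j\le1/n+2\|a_j\|$, because $\lfloor s\rfloor\ge s/2$ for $s\ge1$. Apply Proposition 3 to the finite set $\{t_ja_j:j\in R\}$, and call the resulting basis $v_1,\dots,v_r$. The first property holds by construction. Furthermore $|b_{ji}|\le1/t_j$, so (5) gives $\sum_{j\in R}|b_{ji}|\le1+2r\le3d$. □

*Proof (Lemma 1).* Take $T$ and $R$ from Lemma 2. Consider the iteration in which

- $P=T\setminus R$,
- $v_1,\dots,v_r$ is the basis that Lemma 3 gives for $R$, and
- each $B_i^\pm$ equals $w_i^\pm(T)$ rounded up to a multiple of $\delta$.

This combination is enumerated. Indeed, $|P|\le K+d$ and $R\subseteq N$, and $w_i^\pm(T)=w_i^\pm(T\cap R)\le3d$ by Lemma 3.

Let $M:=4d\delta|P|+\sum_i(B_i^++B_i^-)$. Every $X\subseteq P\cup N$ satisfies

$$M-u(X)=4d\delta\,|P\setminus X|+\sum_i\big(B_i^+-w_i^+(X)\big)+\sum_i\big(B_i^--w_i^-(X)\big).\tag{6}$$

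The set $T$ lies in $\mathcal F$, contains $P$ and respects the budgets. By (6), $M-u(T)\le2d\delta$. Since $|P|\le8d/\epsilon$ and $4d\delta=\epsilon/(6d^2)$, Lemma 3 also gives $u(T)\le2+3d^2\le5d^2$.

Let $S$ be the set added to $\mathcal L$ in this iteration. Step 5 deletes only items of profit 0, so

$$M-u(S)\ \le\ M-u(T)+\epsilon'u(T)\ \le\ 2d\delta+d\delta=3d\delta.$$

For $X=S$, all terms on the right of (6) are non-negative, so each is at most $3d\delta$. It follows that $P\subseteq S$, and that

$$-3d\delta\ \le\ w_i^\pm(S)-w_i^\pm(T)\ \le\ \delta\qquad\text{for all }i.$$

Both $S$ and $T$ consist of $P$ and items of $N$. Hence $a(S)-a(T)=\sum_ie_iv_i$, where

$$e_i=\big(w_i^+(S)-w_i^+(T)\big)-\big(w_i^-(S)-w_i^-(T)\big),\qquad|e_i|\le4d\delta.$$

We have $\sum_i|e_i|\le4d^2\delta=\gamma$, and the $v_i$ lie in the symmetric convex set $Z_R$. Therefore $a(S)\in a(T)+\gamma Z_R\subseteq C(O,q)$. □

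## 4 PTAS for Matroids and Other Constraints

We now insert known algorithms for the budgeted problem into Theorem 1. Matroids are given by independence oracles. For every fixed number $k$ of budgets, the following are known.

- The $k$-budgeted problem for the independent sets of a matroid has a PTAS (Grandoni and Zenklusen [14, Corollary 5]). For accuracy $\epsilon'$, it solves $n^{O(k/\epsilon')}$ linear programs over the matroid polytope.
- The $k$-budgeted problem has a PTAS for the matchings of a graph, and a randomized PTAS for the common independent sets of two matroids (Chekuri, Vondrák and Zenklusen [5]).

**Theorem 2.** *For fixed $d$ and $\epsilon$, a list with the guarantee of Theorem 1 can be computed in polynomial time in each of the following cases. Hence objectives of rank $d$ admit a PTAS in these cases. The stated running times omit a factor polynomial in the input size.*

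1. *$\mathcal F=2^U$, in time $n^{O(d/\epsilon)}$.*
2. *$\mathcal F$ is a matroid, in time $n^{O(d^5/\epsilon)}$.*
3. *$\mathcal F$ is the family of matchings of a graph.*
4. *$\mathcal F$ is the intersection of two matroids. Here the algorithm is randomized and succeeds with high probability.*

*Proof.* Given the list, we evaluate $\pi$ on each member and return the best. Cases 2 to 4 follow from Theorem 1 and the results above. In case 4 we repeat each call polynomially often and keep the best feasible answer, so that all calls succeed with high probability.

In case 1 we enumerate $P$ and $v_1,\dots,v_r$ as before, but replace the budgeted problem by a dynamic program. Keep only those $j\in N$ with $|b_{ji}|\le3d$ for all $i$, and round each $b_{ji}$ down to a multiple of $\delta/n$. Subset sums of the rounded vectors take $O(dn^2/\delta)$ values in each coordinate, and thus $n^{O(d/\epsilon)}$ values in total. Processing the items one by one, we find one set $X$ for each attainable value, and we add $P\cup X$ to the list.

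For the choice of $P$ and $v_1,\dots,v_r$ in the proof of Lemma 1, all items of $R$ are kept. So some stored set $X$ has the same rounded sum as $T\cap R$. The true sums then differ by at most $\delta$ in each coordinate. Hence $a(P\cup X)\in a(T)+d\delta Z_R\subseteq a(T)+\gamma Z_R$, and Lemma 1 holds for this list as well. □

The assumption on budgeted problems cannot be weakened.

**Theorem 3.** *A class of downward-closed families admits a PTAS for objectives of rank $d$ for every fixed $d$ if and only if it admits a PTAS for the $k$-budgeted problem for every fixed $k$.*

*Proof.* One direction is Theorem 1. For the other, scale the weights $w_1,\dots,w_k$ and the budgets $B_i\ge0$ to integers, and let

$$\pi(S):=p(S)-(p(U)+1)\sum_{i=1}^k\max\{w_i(S)-B_i,0\}.$$

A convex function of a non-negative weight is supermodular, so $\pi$ is an objective of rank $k+1$. It equals $p(S)$ on sets that respect the budgets, and it is negative on all other sets. □

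By this reduction, lower bounds for the multidimensional knapsack problem carry over. Under Gap-ETH, for large $d$ and $\epsilon=O(1/\log d)$, that problem requires an exponent of order $d/(\epsilon\log^2(d/\epsilon))$ [9]. In this range, the exponent in case 1 of Theorem 2 is thus optimal up to a factor $O(\log^2(d/\epsilon))$.

**Corollary 1.** *Fix $k$, and let $p_j\in\mathbb Q$ be arbitrary. Under each constraint of Theorem 2, the following objectives admit a PTAS (randomized for two matroids). Vectors and matrices are given explicitly, and the objective is evaluated by an oracle.*

1. *$p(S)-c(w(S))$, where $w_j\in\mathbb Q^k$, the function $c$ is convex with $c(0)=0$, and $S\mapsto c(w(S))$ is supermodular.*
2. *$p(S)-\sum_{i=1}^mc_i(w_i(S))$, where $m$ is arbitrary, each $c_i$ is convex with $c_i(0)=0$, and the $m\times n$ weight matrix is non-negative and has rank at most $k$.*
3. *$p(S)-c(\mathbf 1_S^\top H\mathbf 1_S)$, where $c$ is convex and non-decreasing with $c(0)=0$, and $H$ is symmetric, entrywise non-negative and of rank at most $k$.*
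4. *$p(S)+\log\det\big(I+\sum_{j\in S}h_jh_j^\top\big)$, where $h_j\in\mathbb Q^k$.*

*Proof.* We check Definition 1. In each case $\pi(\emptyset)=0$, and one coordinate of $a_j$ is $p_j$.

In case 1 the other coordinates are those of $w_j$, and $g$ is concave. In case 2 they come from a row basis of the weight matrix. Every $w_i(S)$ is linear in these coordinates, so $g$ is concave, and each cost term is supermodular.

In case 3 we use a row basis of $H$. This suffices because $x^\top Hx$ is determined by $Hx$. As $H_{jj}\ge0$, the cost is convex in each $x_j$, so $g$ is itemwise concave. The set function $\mathbf 1_S^\top H\mathbf 1_S$ is monotone and supermodular, and a non-decreasing convex $c$ preserves these properties.

In case 4 the other coordinates are the entries of $h_jh_j^\top$, and $\log\det$ is concave. By the matrix determinant lemma, adding item $j$ to $S$ increases the log-determinant by $\log(1+h_j^\top A^{-1}h_j)$, where $A=I+\sum_{i\in S}h_ih_i^\top$. This amount is non-increasing in $S$, so the objective is submodular. □

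Case 1 with $k=1$ and a matroid contains the problem left open in [1]. With general $k$ it contains the offline problems of [3, 15] in fixed dimension. Case 3 includes a hard constraint $x^\top Hx\le B$, by taking $c$ steep beyond $B$. In contrast to [12], the matrix $H$ need not be completely positive, or even positive semidefinite.

## 5 Lower Bound on the List Size

In this section we show, without any complexity assumption, that the exponent in Theorem 1 has the right order.

**Theorem 4.** *Fix $d\ge2$ and $\epsilon\le1/2$, and let $\mathcal F=2^U$. For infinitely many $n$, there are load vectors for which every list with the guarantee of Theorem 1 has size $\Omega(n^{d/(24\epsilon)})$. This holds already for unit profits and separable convex costs.*

*Proof.* Let $m:=\lfloor d/2\rfloor$ and $k:=\lfloor1/(2\epsilon)\rfloor$. Take $m$ groups of $n/m\ge k$ items each. The $s$-th item of group $i$ has load $2^{-s}$ in coordinate $2i-1$, load $1-2^{-s}$ in coordinate $2i$, and load 0 elsewhere. For every set $O$ with exactly $k$ items in each group, define

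$$\pi_O(S):=|S|-(n+1)2^n\sum_{\ell=1}^d\max\{a(S)_\ell-a(O)_\ell,0\}.$$

Since $|S|$ is the sum of the coordinates of $a(S)$, this is an objective of rank $d$. Also $\pi_O(O)=km$.

Suppose $\pi_O(S)\ge(1-\epsilon)km$. All loads are multiples of $2^{-n}$, so $a(S)\le a(O)$ in every coordinate. Hence $S$ has at most $k$ items in each group. If it has exactly $k$ in some group, then both coordinates of that group agree with those of $a(O)$. By uniqueness of binary expansions, $S$ and $O$ then coincide on that group. As $|S|\ge km-m/2$, they coincide on at least $m/2$ groups.

Let $\Lambda:=\binom{n/m}{k}$. There are $\Lambda^m$ choices of $O$, and a single set $S$ can serve at most $2^m\Lambda^{m/2}$ of them. So the list has size at least $2^{-m}\Lambda^{m/2}=\Omega(n^{km/2})$. The claim follows from $k\ge1/(4\epsilon)$ and $m\ge d/3$. □

## 6 Conclusion

For submodular objectives of fixed rank under downward-closed constraints, negative values are no obstacle to a PTAS: one exists for every fixed rank exactly when one exists for linear objectives under every fixed number of budgets. Two questions remain. The first is whether the exponent $O(d^5/\epsilon)$ for matroids can be lowered to $O(d/\epsilon)$, which would match the list size. The second is whether the approach extends to objectives of large rank that are composed of low-rank pieces along a tree, such as costs charged per machine, per rack and per cluster.

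## A Inapproximability Without Our Assumptions

**Lemma 4.** *Let $\mathcal F=2^U$. In each statement, one assumption is removed and all others are kept.*

1. *Without submodularity, it is NP-hard to decide whether the optimum is positive, already for $d=2$.*
2. *Without the condition $\pi(\emptyset)\ge0$, the same holds for $d=1$.*
3. *Without the concavity condition on $g$, it is NP-hard to approximate the optimum within $n^{1-\theta}$ for any fixed $\theta>0$, already for $d=1$.*
4. *If the load vectors are not given, every randomized algorithm that makes polynomially many queries to $\pi$ has approximation ratio $\Omega(n/\log n)$, already for $d=2$.*

*Proof.* For the first two statements, take an instance of Subset Sum [8] with positive integers $s_j$ and target $t>0$. For statement 1, use the loads $(s_j,0)$, one extra item with load $(-t,1)$, and $g(z_1,z_2)=z_2-|z_1|$. For statement 2, use the loads $s_j$ and $g(z)=1-|z-t|$. In both cases the optimum is 1 for a yes-instance and at most 0 otherwise.

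For statement 3, take $a_j=2^j$. All subset sums are distinct, so every set function has the form $g(a(S))$. Given a graph on $U$, let $\pi(S)$ be $|S|$ minus the number of edges inside $S$. This function is submodular, and it equals $|S|$ on independent sets. Deleting one endpoint of each edge turns any $S$ into an independent set of size at least $\pi(S)$. The claim follows from the hardness of approximating maximum independent set within $n^{1-\theta}$ [21].

For statement 4, consider an algorithm with at most $m$ queries, where the output counts as a query. Let $t:=\lceil\log_2(nm)\rceil$. For $H\subseteq U$, call $S$ *bad* if $|S|>t$ and $S\not\subseteq H$. Put $\psi(S):=2^{|S|}$ for bad $S$ and $\psi(S):=0$ otherwise, and let $\pi_H(S):=|S|-\psi(S)$. Supersets of bad sets are bad, so

$$\psi(S\cup\{i,j\})+\psi(S)\ \ge\ \psi(S\cup\{i\})+\psi(S\cup\{j\})$$

for distinct $i,j\notin S$. Hence $\pi_H$ is submodular, and $\pi_H(\emptyset)=0$.

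The function $\pi_H$ depends only on $a(S)=(|S\cap H|,|S\setminus H|)$. By submodularity, its values are concave along every row and column of this grid. Their piecewise bilinear interpolation $g$ is therefore itemwise concave, and $\pi_H$ has rank 2.

Now choose $H$ uniformly at random. Fix the random bits of the algorithm and consider its run on $\pi_\emptyset$. A query $S$ distinguishes $\pi_H$ from $\pi_\emptyset$ only if $|S|>t$ and $S\subseteq H$, which has probability at most $2^{-t}$. So with probability at least $1-1/n$, the run on $\pi_H$ is identical and its output has value at most $t=O(\log n)$. On the other hand, $\pi_H(H)=|H|\ge n/3$ with probability $1-o(1)$. □
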